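# Wider Can Be Worse for Regularized Two-Layer ReLU Networks: Spurious Valleys at Any Prescribed Set of Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the loss landscape of a two-layer ReLU network with weight decay need not have a critical width: adding one neuron to a landscape free of spurious valleys can create them. A set of positive integers is the set of widths at which some dataset has spurious valleys if and only if it is finite. This holds for the squared and logistic losses, in dimension three, and with a single optimal neuron. Moreover, (i) the number of spurious local minima can be prescribed independently at each width, (ii) their losses and the losses needed to escape them can be prescribed to any accuracy within the full possible range, and (iii) a linear number of samples suffices, so the first spurious valley may appear at a width proportional to the sample size. In contrast, we show that the convex reformulation, restricted to $m$ non-zero blocks, always has a critical width.

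## 1 Introduction

Consider data $X\in\mathbb R^{n\times d}$, labels $y\in\mathbb R^n$ and a weight decay parameter $\beta>0$. A network $\theta=\{(u_j,\alpha_j)\}_{j=1}^m$ in $\Theta_m=(\mathbb R^d\times\mathbb R)^m$ has training loss

$$\mathcal L_\beta(\theta)=\ell\Big(\sum_{j=1}^m\sigma(Xu_j)\alpha_j\Big)+\frac\beta2\sum_{j=1}^m\big(\|u_j\|_2^2+\alpha_j^2\big),\tag{1}$$

where $\sigma(z)=\max\{z,0\}$. Throughout, $\ell$ is either the squared loss $\frac12\|\hat y-y\|_2^2$ or the logistic loss $\sum_l\log(1+e^{-y_l\hat y_l})$ with $y_l=\pm1$. We write $\Theta_m^*$ for the set of minimizers.

Let $D_1,\dots,D_p$ be the activation patterns $\mathrm{diag}(\mathbf 1(Xu\ge0))$, and let $C_i=\{u:(2D_i-I)Xu\ge0\}$. Put $D_{i+p}=-D_i$ and $C_{i+p}=C_i$. Pilanci and Ergen (2020) showed that the best loss $\mathcal P^*$ over all widths is the value of the convex program

$$\min_{w_i\in C_i}\ \mathcal L^c_\beta(W):=\ell\Big(\sum_{i=1}^{2p}D_iXw_i\Big)+\beta\sum_{i=1}^{2p}\|w_i\|_2.\tag{2}$$

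Let $m^*$ be the least number of non-zero blocks in a solution of (2). Wang, Lacotte and Pilanci (2022) described $\Theta_m^*$ for all $m\ge m^*$. They call a network *spurious* if no continuous path of non-increasing loss leads from it to $\Theta^*_m$. They proved that there are no spurious networks when $m\ge n+1+m^*$, and interpreted this bound as a critical threshold.

We ask whether a given dataset has a threshold at all.

> If the landscape has no spurious valley at some width $m\ge m^*$, is the same true at width $m+1$? If not, which sets of widths can have spurious valleys?

The case $m^*=1$ looks the most favorable. All widths then share one optimum, and a single spare neuron suffices to escape any local minimum (Lemma 1). We show that even here every finite set of widths occurs.

### 1.1 Prior and related work

Sufficient widths for a benign landscape are well studied. Without regularization, $m\ge n$ excludes spurious valleys (Venturi et al., 2019), and Li et al. (2022) study the disappearance of bad basins with width. With weight decay, the bound of Wang et al. can be lowered to $m\ge n+1$ (Haeffele and Vidal, 2017; Kim et al., 2025, Corollary 1). These bounds hold for all datasets and do not compare two smaller widths on the same data.

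The closest work on a fixed dataset is the staircase of connectivity of Kim et al. (2025), which builds on Mishkin and Pilanci (2023). It tracks the topology of the optimal set as $m$ grows. In our examples the optimal set consists of the splittings of one neuron, and all changes take place above it.

Another line of work follows a given critical point into wider networks. It may become a saddle or a plateau (Fukumizu and Amari, 2000; Safran et al., 2021; Şimşek et al., 2021), and spurious local minima can persist at all larger widths (Zimmermann et al., 2026). Our task is to create a valley at one width while excluding *every* valley at other widths. To our knowledge, the possible sets of such widths have not been studied.

Freeman and Bruna (2017) and Baturin (2026) give upper bounds on loss barriers that decay with the width. Our result shows that the barriers themselves need not be monotone. Czarnecki et al. (2019) realize arbitrary patterns on low-dimensional slices of a loss surface, which does not determine the valleys of the full landscape. Recording a minimum together with its escape level follows the barcode viewpoint of Barannikov et al. (2019).

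Our construction uses two standard devices, dual certificates and exact penalties. Lemma 1 adapts the scaling, merging and interpolation paths of Wang et al. The tight sets in the proof of Proposition 1 are analogues of the corrals of Wolfe (1976).

### 1.2 Summary of our contributions

In Section 2, we state the main theorem, which prescribes the spurious local minima at all widths simultaneously.

In Section 3, we show that the sparse convex program does have a critical width.

In Section 4, we build an idealized landscape in which neurons move on a tree. In Section 5, we realize it with a dataset in $\mathbb R^3$.

In Section 6, we determine all local minima for this dataset, together with their escape levels. Proofs are in the appendices.

### 1.3 Notations

We write $[J]=\{1,\dots,J\}$ and $f_\theta(x)=\sum_j\alpha_j\sigma(x^\top u_j)$. A neuron $(u,\alpha)$ has *sign* $s=\mathrm{sign}(\alpha)$ and *vector* $w=|\alpha|u$. A network is *scaled* if $\|u_j\|_2=|\alpha_j|$ for all $j$. It is then determined by its signs and vectors.

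A *splitting* replaces a neuron by neurons $\sqrt{t_l}\,(u,\alpha)$ with $t_l\ge0$ and $\sum_lt_l=1$, listed in any order. This preserves the loss.

A *ReLU sum of size $N$* is a function $u\mapsto\sum_{l=1}^N\lambda_l\sigma(x_l^\top u)$. Linear forms and their absolute values are ReLU sums of size two.

## 2 Bad widths and escape levels

We first collect three elementary facts.

**Lemma 1.**

1. From every network, a path of non-increasing loss leads to a local minimum.
2. Every local minimum $\theta$ is scaled, and $t\mapsto\mathcal L_\beta(\sqrt t\,\theta)$ is non-increasing on $[0,1]$.
3. Suppose $m^*=1$. A scaled network is not spurious if it has a zero neuron, or two neurons of the same sign on the same ray.

**Definition 1.** A width $m$ is *bad* if $\Theta_m$ contains a spurious network.

**Definition 2.** Suppose $m\ge m^*\ge1$. The *level* of $\theta\in\Theta_m$ is

$$\mathrm{lev}(\theta)=\frac{\mathcal L_\beta(\theta)-\mathcal P^*}{\mathcal L_\beta(0)-\mathcal P^*}.$$

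Its *escape level* $\mathrm{esc}(\theta)$ is the infimum, over continuous paths from $\theta$ to $\Theta_m^*$, of the highest level on the path.

By Lemma 1(2), a local minimum can reach an optimum through the zero network without exceeding level 1. Hence every local minimum satisfies

$$0\le\mathrm{lev}(\theta)\le\mathrm{esc}(\theta)\le1.$$

Our main result says that any finite list of valleys obeying these inequalities can be realized, up to an arbitrarily small error in the levels.

**Theorem 1.** Fix $\beta>0$, $\varepsilon>0$ and either loss. Let $J\ge1$. For $i\in[J]$, let $k_i$ be a positive integer and let $0\le a_i\le b_i\le1$. There exist a dataset with

$$d=3,\qquad n\le C\big(J+\max_ik_i\big),$$

where $C$ is an absolute constant, and networks $\theta^0\in\Theta_1$ and $\theta^i\in\Theta_{k_i}$ with the following properties.

1. We have $m^*=1$. For every $m$, the set $\Theta_m^*$ consists of the splittings of $\theta^0$.
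2. For every $m$, the spurious local minima in $\Theta_m$ are exactly the permutations of those $\theta^i$, $i\in[J]$, with $k_i=m$. They are strict, and no two of the $\theta^i$ are permutations of each other.
3. For $i\in[J]$, we have $|\mathrm{lev}(\theta^i)-a_i|\le\varepsilon$ and $|\mathrm{esc}(\theta^i)-b_i|\le\varepsilon$.

For the squared loss, the conclusions hold on an open set of label vectors.

**Corollary 1.** A set of positive integers is the set of bad widths of some dataset if and only if it is finite.

**Example 1.** Take $J=1$ and $(k_1,a_1,b_1)=(k,0,1)$. At each width $1,\dots,k-1$, every network can descend to the optimum. At width $k$ a valley appears whose depth is at least a fraction $1-2\varepsilon$ of the maximum possible. At width $k+1$ it is gone.

In this example $n=O(k)$. Since no width above $n$ is bad, the sample size is optimal up to a constant factor.

Appending zero columns to $X$ extends the theorem to every $d\ge3$. Our data matrices are badly scaled and not in general position. We do not know which sets occur for generic $X$, or for $d=2$.

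## 3 A critical width for the convex program

The counterpart of $\Theta_m$ in Wang et al. is the set $\mathcal W_m$ of feasible points of (2) with at most $m$ non-zero blocks. Call a point of $\mathcal W_m$ spurious if no path in $\mathcal W_m$ with non-increasing $\mathcal L_\beta^c$ leads from it to a minimizer.

**Proposition 1.** Let $m^*\le m'<m$. If $\mathcal W_m$ contains a spurious point, then so does $\mathcal W_{m'}$.

The two landscapes differ in one respect. A block of $W$ stays in its cone, whereas a neuron can slide from one cone into the next without vanishing. Our construction uses this sliding to remove the narrower valleys that Proposition 1 would otherwise force.

## 4 An idealized landscape

Each valley will consist of one positive neuron, the *leader*, and $k_i-1$ negative neurons, the *helpers*. The leader disturbs $k_i-1$ data points, and each helper repairs one of them. If any helper is missing, the remaining disturbance pushes the leader back to the optimum.

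Order the valleys so that $k_1\le\dots\le k_J=:k$. After moving the targets by at most $\varepsilon/2$, we may assume that $0<a_i<b_i<1$ and that the $a_i$ are distinct. Define $v_i\in(0,1)$ and $\mu_i>0$ by

$$v_i^2=1-a_i,\qquad \frac{v_i^2}{1+\mu_i^2}=1-b_i.$$

### 4.1 Positions and features

We write the coordinates of $u\in\mathbb R^3$ as $(u^0,u^1,u^2)$. We identify a point $(t,z)$ of the plane with the vector $(1,t,z)$, and affine functions on the plane with linear forms on $\mathbb R^3$.

Set $\tau_j=k^2-(k-j)^2$ for $0\le j\le k$. Choose $t_1<\dots<t_J$ and $\zeta>0$ so that the intervals $[t_i-\zeta,t_i+2\zeta]$ are disjoint and the $i$-th lies in $(\tau_{k_i-1},\tau_{k_i})$. On the parabola $\gamma(t)=(t,-\nu t^2)$, mark the points

$$o=\gamma(0),\qquad p_i=\gamma(t_i),\qquad q_i=\gamma(t_i+\zeta).$$

Let $\Gamma$ be the tree $\bigcup_i[o,p_i]\cup[p_i,q_i]$. For $j\in[k-1]$ and $i\in[J]$, define

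$$h_j=\big(k^2+(k-j)^2-\tfrac12,\ k-j\big),$$

$$S_j(t,z)=t-\tau_j-2(k-j)z,\qquad T_i(t,z)=1-\frac{t_i^2-2t_it-z/\nu}{\zeta^2}.$$

Substitution gives $S_l(h_j)=(j-l)^2-\frac12$ and $T_i(\gamma(t))=1-(t-t_i)^2/\zeta^2$. Fix $\nu>0$ small enough that the following hold.

- We have $S_j(o)<0$. If $j<k_i$, then $0<S_j(p_i)<S_j(q_i)$. If $j\ge k_i$, then $S_j$ is negative at $p_i$ and $q_i$.
- We have $T_i(p_i)=1$ and $T_i(q_i)=0$. The function $T_i$ is negative at the other vertices of $\Gamma$ and positive at every $h_j$.

Choose $c_0\in(0,1)$ such that, whenever $j<k_i$,

$$S_j(p_i)\ge c_0,\qquad S_j(q_i)-S_j(p_i)\ge c_0S_j(q_i).\tag{3}$$

Choose $M>0$ with $c_0^3M^2\ge2(1+\mu_i^2)$ for all $i$. The feature map is

$$\phi(u)=\Big(\sigma(u^0),\ \big(M\sigma(S_j(u))\big)_{j\in[k-1]},\ \big(\mu_i\sigma(T_i(u))\big)_{i\in[J]}\Big).$$

For a network we put $r=\sum_js_j\phi(w_j)$, and name its coordinates $r_0$, $(r_j)_{j\in[k-1]}$ and $(\rho_i)_{i\in[J]}$.

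Define the cones

$$\mathcal K_+=\{cx:c\ge0,\ x\in\Gamma\},\qquad \mathcal K_-=\{0\}\cup\{-ch_j:c>0,\ j\in[k-1]\},$$

and let $\mathcal K=\mathcal K_+\cup\mathcal K_-$. A *leader* of mass $c>0$ at $x\in\Gamma$ is a positive neuron with vector $cx$. A *$j$-helper* of mass $c>0$ is a negative neuron with vector $-ch_j$. The only non-zero feature of $-h_j$ is $M\sigma(S_j)=M/2$, so a $j$-helper affects $r_j$ alone.

### 4.2 The idealized loss

Choose $\delta>0$ so small that

$$0,v_1,\dots,v_J,1\ \text{ are pairwise more than }13\delta/c_0\text{ apart},\tag{4}$$

and that the numbers

$$E_i:=-\frac{(v_i-\delta)^2}{2(1+\mu_i^2)}$$

satisfy $|1+2E_i-b_i|\le\varepsilon/4$. Let $v$ be affine on each edge of $\Gamma$, with

$$v(o)=1,\qquad v(p_i)=v_i-\delta,\qquad v(q_i)=v_i.$$

Extend $v$ homogeneously to $\mathcal K_+$ and by zero to $\mathcal K_-$. For $W\in\mathcal K^m$, with each sign given by the cone containing $w_j$, set

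$$\Phi_0(W)=\tfrac12\|r\|_2^2-\sum_jv(w_j).$$

Consider one leader at a point $x$ of the $i$-th branch, with $k_i-1$ helpers that cancel $r_1,\dots,r_{k_i-1}$. At the best mass, the loss is

$$-\frac{v(x)^2}{2\big(1+\mu_i^2\sigma(T_i(x))^2\big)}.\tag{5}$$

This equals $-\frac12$ at $o$, attains its maximum $E_i$ at $p_i$, and equals $-v_i^2/2$ at $q_i$.

Apart from the small term $\delta$, the ridge at $p_i$ comes from the feature $T_i$, whose cost is quadratic in the leader's mass. It therefore cannot hold a leader of small mass. This prevents several valleys from combining into an unwanted wider one.

## 5 Mapping the idealized landscape to a dataset

We now use the labels to confine neurons to $\mathcal K$.

**Lemma 2.** There exist ReLU sums $v,\Pi,G$ of size $O(J+k)$, a plane polygon $Q'\supset\Gamma$ and a cone $\mathcal D=\{u:\max(|u^1|,|u^2|)\le c_1|u^0|\}$ with the following properties.

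1. The function $v$ extends the one above. The function $\Pi$ vanishes on $\mathcal K_-$. On $Q'$ it is non-negative, with zero set $\Gamma$.
2. We have $|G(u)|\le|u^0|$. For $u^0\ne0$, the equality $G(u)=|u^0|$ holds exactly on positive multiples of $Q'$, and $G(u)=-|u^0|$ holds exactly on $\mathcal K_-$.
3. Outside $\mathcal D$, we have $|G(u)|\le\frac23|u^0|$.

One parameter $\eta\to0$ remains. From now on, asymptotic estimates refer to this limit. They may depend on all earlier choices, but **not on the width**. Put

$$B=\eta^{-3/2},\qquad\Lambda=\eta^{-1/4},\qquad\|u\|_\eta=\|(u^0,\eta u^1,\eta u^2)\|_2,$$

$$g(u)=BG(u)+v(u)-\Lambda\Pi(u)=\sum_l\lambda_l\sigma(x_l^\top u).$$

The $x_l$ do not depend on $\eta$, and $\lambda_l=O(B)$.

We may use $\|\cdot\|_\eta$ in the regularizer and in the definition of scaled networks, since dividing the last two columns of $X$ by $\eta$ restores the Euclidean norm. We may also choose $\beta$ freely, since the loss is invariant under $(X,\beta,\theta)\mapsto(aX,a\beta,\theta/\sqrt a)$.

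**Squared loss.** Take $\beta=B$. Use the $k+J$ linear forms $u^0$, $MS_j$ and $\mu_iT_i$ as rows, with label $0$. Add the rows $\eta x_l$ with labels $\lambda_l/\eta$. Set $\Phi=\mathcal L_\beta-\mathcal L_\beta(0)$, and put

$$\chi(t)=t^2/2,\qquad\chi_l(t)=\eta^2t^2/2.$$

**Logistic loss.** Let $\iota=\eta^3$ and $\beta=\iota B$. Use $\sqrt2$ times each of the same $k+J$ forms, once with each label. For $\lambda_l\ne0$, add the row $2\iota|\lambda_l|x_l$ with label $\mathrm{sign}(\lambda_l)$. Set $\Phi(\theta)=\iota^{-2}\big(\mathcal L_\beta(\sqrt\iota\,\theta)-\mathcal L_\beta(0)\big)$, and put

$$\chi(t)=2\iota^{-2}\log\cosh(\iota t/\sqrt2),\qquad\chi_l(t)=\iota^{-2}\log\cosh(\iota^2\lambda_lt).$$

In both cases $n\le C(J+k)$. Expanding the square, or using $\log(1+e^{-t})=\log2-\frac t2+\log\cosh\frac t2$, we obtain

$$\Phi(\theta)=\chi(r)+\sum_l\chi_l(f_\theta(x_l))+\sum_jR_{s_j}(w_j)+\frac B2\sum_j\big(\|u_j\|_\eta-|\alpha_j|\big)^2.\tag{6}$$

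Here $\chi(r)$ denotes the sum over the coordinates of $r$, and

$$R_s(w)=B\|w\|_\eta-sg(w).$$

The functions $\chi$ and $\chi_l$ are smooth, even and convex, and they vanish at $0$. The function $\chi$ is strictly convex. On bounded sets,

$$\chi'(t)=t+O(\eta^2),\qquad\chi_l'(t)=O(\eta^2).\tag{7}$$

Decompose $R_s=\kappa+\Omega_s-sv$, where

$$\kappa(w)=B\big(\|w\|_\eta-|w^0|\big),\qquad\Omega_s(w)=B\big(|w^0|-sG(w)\big)+s\Lambda\Pi(w).$$

On $\mathcal K_s$ the penalty $\Omega_s$ vanishes, so $R_s=\kappa-v$ there. The term $\kappa$ is non-negative, and its gradient on $\mathcal D\setminus\{0\}$ is $O(B\eta^2)=O(\eta^{1/2})$. Moreover, $\kappa(-h_j)$ is of exact order $\eta^{1/2}$.

**Lemma 3.** For small $\eta$, the following hold at every width.

1. If $\Phi(\theta)\le0$, then $\sum_j\|w_j\|_2=O(1)$. Further, there is $\bar W\in\mathcal K^m$ with $\sum_j\|w_j-\bar w_j\|_2=o(1)$ and $\Phi_0(\bar W)\le\Phi(\theta)+o(1)$.
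2. If $\theta$ is scaled, $w_j\in\mathcal K_{s_j}$ for all $j$, and $\sum_j\|w_j\|_2=O(1)$, then $\Phi(\theta)=\Phi_0(W)+o(1)$.
3. At a local minimum, every non-zero neuron is a leader or a helper. If its sign is $s$, then the function
$$F_s(w)=R_s(w)+s\langle r,\phi(w)\rangle+e_s(w)$$
vanishes at its vector and has non-negative directional derivatives there. Here $e_s$ is a ReLU sum with Lipschitz constant $O(\eta^2)$.

## 6 Characterization of all local minima

A scaled network has *type $0$* if it is non-zero and all its non-zero neurons are leaders at $o$. It has *type $i\in[J]$* if its non-zero neurons are leaders at $q_i$ and $j$-helpers with $j<k_i$, and each of these $k_i$ kinds is present. Put $v_0=1$.

**Proposition 2.** For small $\eta$, every local minimum at every width has some type $i\in\{0,\dots,J\}$ and satisfies $\Phi=-v_i^2/2+o(1)$. All local minima of a given type are splittings of one network, which has one neuron of each kind.

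The next result shows that each type occurs and determines its escape level.

**Proposition 3.** For small $\eta$ and each $i\in[J]$, there is a local minimum $\theta^i\in\Theta_{k_i}$ of type $i$. The infimum of $\max\Phi$ over paths from $\theta^i$ to $\Theta_{k_i}^*$ is $E_i+o(1)$.

A type-$i$ minimum does not fit into fewer than $k_i$ neurons, and with more than $k_i$ neurons it has one to spare. It is therefore spurious at exactly one width. The proof of Theorem 1 is completed in Appendix A.4.

## A Proofs of main results

### A.1 Proof of Proposition 1

For $U\subseteq[2p]$, let $\varphi(U)$ be the minimum of (2) over points supported in $U$. Call $U$ *tight* if deleting any element strictly increases $\varphi$. We use the following observation.

$(*)$ If $U\subset V$ and $\varphi(U)>\varphi(V)$, then $\varphi(U\cup\{j\})<\varphi(U)$ for some $j\in V\setminus U$.

Indeed, the directional derivative from a minimizer for $U$ toward a minimizer for $V$ is negative. Since $\ell$ is differentiable, this derivative is a sum over blocks. The blocks in $U$ contribute non-negative terms, so some other block contributes a negative one.

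Start from a spurious point of $\mathcal W_m$ with support $U$, and follow a segment to a minimizer for $U$. Then repeat the following steps, each time following a segment to a minimizer for the new set.

- If $U$ is not tight, delete an element without changing $\varphi$.
- If $U$ is tight and $|U|<m$, add an element using $(*)$ with $V=[2p]$.

The second step is always possible, because the path is non-increasing and so never reaches $\mathcal P^*$. The pair $(\varphi(U),|U|)$ decreases lexicographically. The process therefore ends at a tight set $V$ of size $m$.

Among the subsets of $V$ of size at most $m'$, choose an inclusion-minimal minimizer $U$ of $\varphi$. It is tight, and $\varphi(U)>\varphi(V)\ge\mathcal P^*$. By $(*)$, we have $|U|=m'$.

All minimizers for $U$ have support exactly $U$. They therefore form an open and closed subset of $\{W\in\mathcal W_{m'}:\mathcal L^c_\beta(W)\le\varphi(U)\}$. Since $m'\ge m^*$, they are not optimal in $\mathcal W_{m'}$, so they are spurious. ∎

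### A.2 Proof of Proposition 2

Let $\theta$ be a local minimum. By Lemma 3(3), its non-zero neurons are leaders and helpers.

**Part 1: All coordinates of $r$ are non-negative.** If a $j$-helper is present, then $F_-(-h_j)=0$ gives $\frac M2r_j=\kappa(-h_j)+O(\eta^2)$. Hence

$$0<r_j=o(1).\tag{8}$$

Every other coordinate of $r$ receives contributions from leaders only.

**Part 2: No leader lies on $(o,p_i]$.** On $\Gamma$, the function $F_+$ equals $\langle r,\phi\rangle-v$, up to an error whose values and slopes are $o(1)$. Along $[o,p_i]$ the first feature is constant. The other features are convex, non-negative and zero at $o$, so they are non-decreasing. Meanwhile $-v$ increases by $1-v_i+\delta$, at a constant rate. Thus $F_+$ has a negative derivative toward $o$, which excludes a leader.

**Part 3: Leaders on $(p_i,q_i]$.** Suppose that this edge carries leaders of total mass $c>0$. Write $x_\xi=p_i+\xi(q_i-p_i)$ and

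$$A(\xi)=M\sum_{j<k_i}r_jS_j(x_\xi).$$

The function $A$ is affine, and (3) gives $A'\ge c_0A(\xi)$ on $[0,1]$. By Part 2, we have $\rho_i\le\mu_ic$. On this edge, up to an error whose values and slopes are $o(1)$,

$$F_+(x_\xi)=r_0-v_i+(\delta+\mu_i\rho_i)(1-\xi)+A(\xi).\tag{9}$$

*Case 1: a $j$-helper is present for every $j<k_i$.* By (8), both $A$ and $A'$ are $o(1)$. The slope of (9) is negative, so all leaders on this edge are at $q_i$. The equation $F_+(q_i)=0$ then gives $r_0=v_i+o(1)$.

*Case 2: for some $j<k_i$, no $j$-helper is present.* Then $r_j\ge Mc_0c$, so

$$A'\ge c_0^3M^2c\ge2(1+\mu_i^2)c.$$

In particular, $c\le A'/2$ and $\mu_i\rho_i\le A'/2$. A leader can move toward $p_i$, so

$$A'-\delta-\mu_i\rho_i\le o(1).$$

It follows that $A'\le3\delta$. Substituting into the equation $F_+=0$ at a leader, we get

$$c\le\tfrac32\delta,\qquad|r_0-v_i|\le\tfrac52\delta+3\delta/c_0+o(1)\le6\delta/c_0.\tag{10}$$

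**Part 4: Only one position is occupied.** A leader at $o$ forces $r_0=1+o(1)$. A leader on $(p_i,q_i]$ forces $|r_0-v_i|\le6\delta/c_0$ in both cases. By (4), either all leaders are at $o$, or all lie on a single edge $(p_i,q_i]$.

In the latter situation $r_0=c$, and (10) would contradict $v_i>13\delta/c_0$. So Case 1 applies.

By (8), a $j$-helper can be present only if $S_j>0$ at some leader. Hence $\theta$ has one of the stated types, unless $\theta=0$. A single leader $\theta'$ of mass 1 at $o$ has $\Phi(\theta')=-\frac12+o(1)$. Since $t\mapsto\Phi(\sqrt t\,\theta')$ is convex, zero is not a local minimum.

**Part 5: Values and uniqueness.** For type $i$, the total leader mass is $r_0=v_i+o(1)$ and the other coordinates of $r$ are $o(1)$. Lemma 3(2) gives $\Phi=-v_i^2/2+o(1)$.

On networks of a given type, $\Phi$ depends only on the total mass of each kind of neuron. It is strictly convex in these masses, because $\chi$ is strictly convex and the corresponding feature vectors are linearly independent. Local minimality therefore determines the masses, independently of the width. ∎

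### A.3 Proof of Proposition 3

A global minimizer exists at every width and has $\Phi\le-\frac12+o(1)$. By Proposition 2, the global minimizers are exactly the splittings of a single neuron $\theta^0$ of type 0.

Let $m=k_i$. Let $\hat\theta$ be the scaled network whose first neuron is a leader of mass $v_i$ at $q_i$, and whose $(j+1)$-st neuron is the $j$-helper that makes $r_j=0$. Then $\Phi(\hat\theta)=-v_i^2/2+o(1)$.

**Part 1: Existence and the lower bound.** Fix $-v_i^2/2<E<E'<E_i$, and let

$$Z=\{W\in\mathcal K^m:\Phi_0(W)\le E'\}.$$

This set is compact, because $\Phi_0\ge\frac12\|r\|_2^2-r_0$ and a bound on $r$ bounds all masses. Let $Z_i\subset Z$ be the closed subset on which $w_1=cx$ with $c\ge0$ and $x\in[p_i,q_i]$, and each $w_{j+1}$ is a non-negative multiple of $-h_j$.

None of the following can occur in $Z_i$, since each forces $\Phi_0\ge E_i$.

- If $c=0$, then $\Phi_0\ge0$.
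- If $x=p_i$, then $\Phi_0\ge\frac12(1+\mu_i^2)c^2-(v_i-\delta)c\ge E_i$.
- If some $w_{j+1}=0$, then
$$\Phi_0\ge\tfrac12M^2c_0^2c^2-v_ic\ge-\frac{v_i^2}{4(1+\mu_i^2)}\ge E_i,$$
where the last step uses $\delta<v_i/13$.

So every vector of a point of $Z_i$ is non-zero, and $x\neq p_i$. Near such a vector, $\mathcal K$ coincides with the prescribed sector or ray. Thus $Z_i$ is also open in $Z$, and it lies at a distance $d_0>0$ from $Z\setminus Z_i$. This distance does not depend on $\eta$.

By Lemma 3(1), for small $\eta$ the tuple of vectors of any network with $\Phi\le E$ lies within $d_0/3$ of $Z$. On the path component $\mathcal C$ of $\{\Phi\le E\}$ containing $\hat\theta$, this tuple therefore stays within $d_0/3$ of $Z_i$.

The tuple of a local minimum in $\mathcal C$ belongs to $Z$ by Lemma 3, and hence to $Z_i$. So every local minimum in $\mathcal C$ has type $i$. In particular, $\mathcal C$ contains no global minimizer. By Lemma 1(1), it does contain a local minimum $\theta^i$. Every path from $\theta^i$ to $\Theta_m^*$ must exceed $E$, and $E$ can be taken arbitrarily close to $E_i$.

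**Part 2: The upper bound.** Interpolate the masses from $\theta^i$ to $\hat\theta$. By convexity, $\Phi\le-v_i^2/2+o(1)$ along the way.

Next, move the leader from $q_i$ through $p_i$ to $o$, using the masses that give (5). On this branch $v\ge v_i-\delta$ and $\sigma(T_i)\le1$. Lemma 3(2) therefore gives $\Phi\le E_i+o(1)$.

At $o$ all helpers have vanished, and adjusting the leader's mass descends to an optimum. ∎

### A.4 Proof of Theorem 1 and Corollary 1

The description of $\Theta^*_m$ was obtained at the start of Appendix A.3. One neuron is optimal and zero is not, so $m^*=1$. This proves part 1.

By Proposition 2, a non-optimal local minimum in $\Theta_m$ has a type $i\in[J]$ with $k_i\le m$. If $k_i<m$, it is not spurious by Lemma 1(3). If $k_i=m$, it is a permutation of $\theta^i$. It is then spurious by Proposition 3, since $E_i>-v_i^2/2$.

These minima are strict. Indeed, nearby points of equal loss would be local minima of the same type, and there are only finitely many of those in $\Theta_{k_i}$. Different $\theta^i$ have different leaders. This proves part 2.

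Since $\Phi(0)=0$ and $\min\Phi=-\frac12+o(1)$, we have

$$\mathrm{lev}(\theta^i)=1-v_i^2+o(1),\qquad\mathrm{esc}(\theta^i)=1+2E_i+o(1).$$

Part 3 follows from the choices of $v_i$, $\mu_i$ and $\delta$.

For the squared loss, change each label by at most $\eta^2$. This adds $\sum_js_jg_1(w_j)$ to (6), where $g_1$ is a ReLU sum with Lipschitz constant $O(\eta^2)$. By (12) below, the new term is $O(\eta^2)(\|r\|_1+\Delta)$, so the bounds deduced from (13) still hold. In Lemma 3(3) it is absorbed into $e_s$. It is also linear in the masses. All the proofs thus apply to the perturbed labels.

For the corollary, Lemma 1(1) shows that a width is bad exactly when it has a spurious local minimum. Theorem 1 therefore realizes every non-empty finite set, and $X=0$ realizes the empty set. Conversely, no width $m\ge n+1+m^*$ is bad (Wang et al., 2022, Proposition 7). ∎

## B Proofs of intermediate results

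### B.1 Proof of Lemma 1

An unscaled neuron can be continuously rescaled until $\|u\|_2=|\alpha|$, or shrunk to zero if $\alpha u=0$. This preserves the predictions and strictly lowers the regularizer. In particular, local minima are scaled.

(1) A *cell* of $\Theta_m$ prescribes, for each neuron, a cone $C_i$ containing $u_j$ and a weak sign for $\alpha_j$. Finitely many closed cells cover $\Theta_m$. On the scaled networks of a cell, the loss is a convex and coercive function of the vectors $w_j$. So we can scale the network and then follow a segment to a minimizer over its cell.

If this point is not a local minimum, it belongs to another cell with a strictly smaller minimum, and we repeat. No cell is used twice.

(2) The function $t\mapsto\mathcal L_\beta(\sqrt t\,\theta)$ is convex on $[0,\infty)$ and has a local minimum at $t=1$.

(3) If two neurons share a sign and a ray, transfer the vector of one to the other at constant loss. We may thus assume that there is a zero neuron. Replace it by $\sqrt t$ times an optimal neuron, and multiply the other neurons by $\sqrt{1-t}$. The predictions and the regularizer are affine in $t$. The loss is therefore convex in $t$ and minimal at $t=1$, so it is non-increasing. ∎

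### B.2 Proof of Lemma 2

**Part 1: The functions $v$ and $\Pi$.** Let $q_i'=\gamma(t_i+2\zeta)$, and let $Q$ be the convex polygon with vertices $o$ and all $p_i,q_i,q_i'$. Triangulate it by the triangles $op_iq_i'$, $p_iq_iq_i'$ and, for $i<J$, $oq_i'p_{i+1}$.

A continuous function that is affine on each triangle agrees on $Q$ with a ReLU sum of size $O(J)$. Indeed, each diagonal is a full chord of $Q$, so one ReLU term removes the change of gradient across it. What remains is affine.

Define $v$ in this way, with its given values on the vertices of $\Gamma$ and $v(q_i')=0$. Define $\Pi$ with value 1 at each $q_i'$ and 0 at the other vertices. In each triangle, $\Pi$ vanishes exactly on the edge opposite $q_i'$. Its zero set in $Q$ is therefore $\Gamma$.

Write $Q=\bigcap_e\{L_e\le0\}$, with one affine function $L_e$ per edge. On the plane, $\sum_e\sigma(L_e)$ is at least a positive constant times the distance to $Q$. Since $\Pi$ is Lipschitz, adding a large multiple of this sum makes $\Pi$ positive outside $Q$.

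Finally, consider the functions

$$u\mapsto\sigma\big(\tfrac14|u^0|-|u^2-(k-j)u^0|\big),\qquad j\in[k-1].$$

They are ReLU sums, because $\sigma(|b|-|a|)=\frac12|a+b|+\frac12|a-b|-|a|$. The $j$-th is positive at $-h_j$, and it vanishes at the other $-h_l$ and on the half-plane $z\le0$. Add multiples of them to $v$ and $\Pi$ so that both vanish on $\mathcal K_-$. On $\{z\le0\}$, the function $\Pi$ is still non-negative with zero set $\Gamma$.

**Part 2: The function $G$.** Let $H=\{h_1,\dots,h_{k-1}\}$. We have $z\le0$ on $Q$ and $z\ge1$ on $H$. Choose pairwise non-proportional linear functions $\pi_1=z$, $\pi_2$, $\pi_3$ of $(t,z)$, close enough to $z$ that $\pi_l(Q)\cap\pi_l(H)=\varnothing$.

Choose $\pi_3$ to be injective on the finite set $\pi_1^{-1}(\pi_1H)\cap\pi_2^{-1}(\pi_2H)$, which contains $H$. Then $\bigcap_l\pi_l^{-1}(\pi_lH)=H$. Put $Q'=\bigcap_l\pi_l^{-1}(\pi_lQ)$, so that $Q\subseteq Q'\subseteq\{z\le0\}$.

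Let $\psi_l:\mathbb R\to[-1,1]$ be continuous, compactly supported and piecewise linear with $O(k)$ breakpoints. Take it equal to $1$ exactly on $\pi_l(Q)$, and to $-1$ exactly on $\pi_l(H)$. Set $G=0$ on $\{u^0=0\}$, and elsewhere

$$G(u)=\frac{u^0}2+\frac{|u^0|}6\sum_{l=1}^3\psi_l\Big(\frac{\pi_l(u^1,u^2)}{u^0}\Big).$$

Each $\psi_l$ is a linear combination of the functions $|\cdot-\xi|$ over its breakpoints $\xi$. Hence $G$ is a ReLU sum of size $O(k)$.

Property 2 can be read off the formula. The three functions $\psi_l\circ\pi_l$ are supported on pairwise non-parallel strips, so outside a bounded set at most one is non-zero. This gives property 3. ∎

### B.3 Proof of Lemma 3

**Part 1: A decomposition.** Subdivide $\mathcal D$ into finitely many simplicial cones on which $|w^0|$, $G$ and $\Pi$ are linear. The subdivision does not depend on $\eta$.

Fix a sign $s$. Call a unit generator $e$ of these cones *free* if $|e^0|-sG(e)=\Pi(e)=0$. By Lemma 2, any other generator satisfies one of the following:

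- $|e^0|-sG(e)>0$;
- $s=+$, $|e^0|=G(e)$ and $\Pi(e)>0$.

Since $B/\Lambda\to\infty$, in both cases $\Omega_s(e)\ge2c_2\Lambda$ for a fixed $c_2>0$.

For $w\in\mathcal D$, expand $w$ in the generators of its cone and write $w=\bar w+\tilde w$, where $\bar w$ collects the free generators. By linearity and Lemma 2, we have $\bar w\in\mathcal K_s$ and $\Omega_s(w)=\Omega_s(\tilde w)\ge2c_2\Lambda\|\tilde w\|_2$.

For $w\notin\mathcal D$, put $\bar w=0$ and $\tilde w=w$. Lemma 2(3) gives

$$R_s(w)\ge\tfrac B3\|w\|_\eta-O(\Lambda)\|w\|_2\ge\big(\tfrac13\eta^{-1/2}-O(\eta^{-1/4})\big)\|w\|_2.$$

Since $\kappa\ge0$ and $v$ is Lipschitz, for small $\eta$ we obtain in both cases

$$R_s(w)\ge-v(\bar w)+c_2\Lambda\|\tilde w\|_2.\tag{11}$$

**Part 2: Statements 1 and 2.** Let $\Delta=\sum_j\|\tilde w_j\|_2$ and $\bar r=\sum_js_j\phi(\bar w_j)$, so that $\|\bar r-r\|_1=O(\Delta)$. The total leader mass in $\bar W$ is $\bar r_0$, and the total $j$-helper mass is $O(\bar r_0+|\bar r_j|)$. Hence every network satisfies

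$$\sum_j\|w_j\|_2=O(\|r\|_1+\Delta).\tag{12}$$

Since $v\le1$ on $\Gamma$, we have $\sum_jv(\bar w_j)\le\bar r_0$. By (7), the tangents to $\chi$ at $\pm3$ give $\chi(t)\ge2|t|-5$. If $\Phi(\theta)\le0$, then (6) and (11) yield

$$\|r\|_1+\big(c_2\Lambda-O(1)\big)\Delta\le5(k+J).\tag{13}$$

Thus $r=O(1)$, $\Delta=o(1)$ and $\sum_j\|w_j\|_2=O(1)$. Combining (6), (7) and (11) now gives $\Phi(\theta)\ge\Phi_0(\bar W)-o(1)$, which proves statement 1.

Statement 2 follows from (6), (7) and the identity $R_s=\kappa-v$ on $\mathcal K_s$.

**Part 3: Statement 3.** By Lemma 1(2), a local minimum is scaled and has $\Phi\le0$, so the bounds above apply. Vary one non-zero vector $w$, keeping its sign $s$ fixed and its neuron scaled. By (6) and (7), the directional derivatives of $\Phi$ are those of a function $F_s$ of the stated form. They are non-negative. Since $F_s$ is positively homogeneous, the directions $\pm w$ give $F_s(w)=0$.

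If $w\notin\mathcal D$, then (11) gives $F_s(w)\ge(c_2\Lambda-O(1))\|w\|_2>0$, a contradiction.

If $w\in\mathcal D$ and $\tilde w\ne0$, then moving in the direction $-\tilde w$ keeps $w$ in its simplicial cone. The derivative of $F_s$ in this direction is at most $(-2c_2\Lambda+O(1))\|\tilde w\|_2<0$, again a contradiction.

Hence $w=\bar w\in\mathcal K_s$. ∎
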